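# Near-Minimax Federated Q-Learning When Optimal Q-Functions Are Close but Dynamics Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that sample from tabular environments with close optimal Q-functions and possibly very different transition kernels. We determine, up to logarithmic factors, the minimax error of the worst-off agent in three tasks: learning Q-tables, learning individual policies, and learning one common policy. A single event-based algorithm attains all three rates without knowing the heterogeneity. The lower bounds allow unlimited communication and, for two actions, adaptive sampling. They require the number of states $S$ and the horizon $H$ to be at least of order $\log^2(nS)$. One consequence is that agents with identical optimal Q-functions and unrestricted kernels obtain a linear speedup for Q-tables, but at most a polylogarithmic speedup for policies until there are $H^2$ of them.

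## 1. Introduction

Analyses of federated reinforcement learning usually assume that the agents' transition kernels are within some distance $\kappa$. The resulting error is of order $\kappa H^2$, where $H=1/(1-\gamma)$, and is vacuous once $\kappa\ge 1/H$. Er & Muehlebach (2024) assume instead that the *optimal Q-functions* are within $\epsilon$ of one table. They show that event-based averaging recovers this table to accuracy $O(\epsilon)$, with no horizon factor and no condition on the kernels.

Their agents apply exact Bellman updates, so each could solve its own problem alone. Federation matters when the kernels must be learned from limited data. We ask how much close Q-functions are worth in that case, and give upper and lower bounds that match up to logarithms in $n$, $H$, $\epsilon$, $\kappa$ and the sample size. Under the size conditions of Sections 5 and 6, there are three conclusions.

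1. Tables of accuracy $O(\epsilon)$ require nearly as many samples per agent as learning alone.
2. Even when $\epsilon=0$, the speedup for policies begins only at about $(1+\kappa H)^2$ agents.
3. Solving the averaged environment can lose a factor $\kappa H$ in policy error. Aggregating optimistic backups by their *minimum* attains the optimal rate.

## 2. Related Work

For identical environments, Woo et al. (2023) prove a linear speedup, and Salgia & Chi (2024) attain the optimal sample complexity. For different kernels, QAvg converges to the solution of the averaged environment (Jin et al., 2022), and Wang et al. (2025) analyze its sampled version. Labbi et al. (2026) prove policy gradient guarantees up to an error floor set by heterogeneity. Zhang & Wang (2021) treat online learning with close models. None of these analyses exploits closeness of optimal Q-functions. Our rate for tables resembles the choice between pooling and local training in supervised learning (Chen et al., 2023). Our rates for policies contain an additional factor $1+\kappa H$.

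Closeness of optimal Q-functions makes forgetting the agent's identity an approximate state aggregation. In that literature, Van Roy (2006) shows that the aggregation weights can change the policy error by a horizon factor. Dong et al. (2019) bound the online regret of optimistic Q-learning, which concerns the states actually visited. We require accuracy for every agent at every state, with a sample budget for each agent. To our knowledge, the minimax rates for this problem were not known.

Several of our tools are borrowed. Minimizing over models is the basis of robust dynamic programming (Iyengar, 2005), and Zhang & Wang (2021) combine individual and pooled confidence bounds. Exponential backups go back to Howard & Matheson (1972). We use the total variance argument of Azar et al. (2013) and the leave-one-out argument of Agarwal et al. (2020). Hiding information in high-order statistics of random environments is also used by Kwon et al. (2021).

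## 3. Problem Formulation

There are $n\ge2$ environments with $S$ states and $A$ actions. They share a known reward $R(s,a)\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Environment $k$ has an unknown kernel $P_k$, optimal functions $Q_k^*,V_k^*$, and policy values $V_k^\pi$. Policies are stationary and may be randomized. We write $|\cdot|_\infty$ for the maximum norm and TV for total variation distance.

**Assumption 3.1.** For all agents $k,l$ and all pairs $(s,a)$,
$$|Q_k^*-Q_l^*|_\infty\le\epsilon,\qquad \mathrm{TV}\big(P_k(\cdot|s,a),P_l(\cdot|s,a)\big)\le\kappa .$$

Here $\epsilon\ge0$ and $\kappa\in[0,1]$. The choice $\kappa=1$ leaves the kernels unrestricted. Up to a factor two in $\epsilon$, this is the condition used in the proof of Er & Muehlebach (2024). The choice $\epsilon=H$ gives the usual assumption on kernels alone.

Under *uniform sampling*, each agent draws $N\ge1$ independent transitions from every pair $(s,a)$ of its environment. Under *adaptive sampling*, each agent makes at most $SAN$ queries, chosen using everything that all agents have observed.

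The loss of a policy in environment $k$ is $L_k(\pi)=|V_k^*-V_k^\pi|_\infty$. Put
$$\alpha_m=\sqrt{\frac{H^3}{mN}},\qquad \eta=\min\{\epsilon,\kappa H\}.$$
Thus $\alpha_1$ is the rate of one agent alone, and $\alpha_n$ is the rate of $n$ identical agents. The three tasks, and the rates we will establish, are as follows.

| Output | Error | Rate |
|---|---|---|
| A table $\tilde Q^k$ per agent | $\max_k\lvert\tilde Q^k-Q_k^*\rvert_\infty$ | $r_{\rm tab}=\min\{H,\ \alpha_1,\ H\eta+\alpha_n\}$ |
| A policy $\tilde\pi^k$ per agent | $\max_kL_k(\tilde\pi^k)$ | $r_{\rm own}=\min\{H,\ \alpha_1,\ (1+\kappa H)(H\eta+\alpha_n)\}$ |
| One policy $\pi$ | $\max_kL_k(\pi)$ | $r_{\rm com}=\min\{H,\ H\eta+r_{\rm own}\}$ |

For every initial distribution $\mathcal D$, the last error also bounds the suboptimality in the usual federated objective
$$\max_\pi\ J(\pi),\qquad J(\pi)=\frac1n\sum_{k=1}^n\mathbb E_{s\sim\mathcal D}V_k^\pi(s).\tag{1}$$

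## 4. Event-Based QMin Algorithm

The algorithm uses uniform sampling. Let $\hat P_k$ be the empirical kernel of agent $k$. For a failure probability $p\in(0,1)$ and $m\in\{1,n\}$, set
$$\iota=\log\frac{8SAHn^2N}{p},\qquad \beta_m=\sqrt{\frac{H\iota}{mN}},\qquad\lambda_m=\frac{\beta_m}{H}.$$
Then $H\beta_m=\sqrt\iota\,\alpha_m$. If $\beta_n>1/16$, the guarantees below are trivial and we output zero tables and arbitrary policies. Assume from now on that $\beta_n\le1/16$.

In round $t$, the server broadcasts $V_t=\max_aQ_t(\cdot,a)$, and agent $k$ computes two tables,
$$Y_t^{k,m}=\lambda_m^{-1}\log\big(\hat P_ke^{\lambda_mV_t}\big),\qquad m\in\{1,n\}.\tag{2}$$
It sends them in the first round. Afterwards it sends them only if some entry differs by more than $\delta$ from the value last sent. With $Y^{k,m}_{[t]}$ denoting the stored tables, the server sets
$$Q_{t+1}=\min\Big\{H,\ R+\gamma\Big(\min_kY^{k,1}_{[t]}+4\beta_1\Big),\ R+\gamma\Big(\frac1{\lambda_n}\log\frac1n\sum_ke^{\lambda_nY^{k,n}_{[t]}}+4\beta_n\Big)\Big\}.\tag{3}$$
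The middle term prevents the table from promising much more than any single agent can obtain. The last term pools the samples. If $\beta_1>1/16$, the middle term is omitted.

**Algorithm 1** Event-Based QMin

*Require:* $\delta=\beta_n/(4H)$, $\;T=\lceil H\log(4H/\beta_n)\rceil$, $\;Q_0\equiv H$.

1. For $t=0,\dots,T-1$, compute (2), transmit if triggered, and aggregate by (3).
2. Broadcast $Q_T$ and output a greedy policy $\pi$ for $Q_T$ as the common policy.
3. If $\beta_1\le1/16$, each agent $k$ also computes a private table $Q^k$. It runs $T$ steps of the update $Q\leftarrow\min\{H,R+\gamma(Y^{k,1}+4\beta_1)\}$ from $Q_0$, evaluating (2) at its own iterate.
4. If step 3 was run and $|Q^k-Q_T|_\infty>100H\beta_1$, agent $k$ outputs $\tilde Q^k=Q^k$ and a greedy policy $\tilde\pi^k$ for it. Otherwise it outputs $(\tilde Q^k,\tilde\pi^k)=(Q_T,\pi)$.

The algorithm runs in polynomial time and uses neither $\epsilon$ nor $\kappa$. Each agent transmits at most $T$ times.

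## 5. Convergence Analysis

The first theorem holds at every sample size.

**Theorem 5.1.** *Under Assumption 3.1, with probability at least $1-p$, Algorithm 1 satisfies, for every $k$,*
$$|\tilde Q^k-Q_k^*|_\infty\le175\sqrt\iota\,r_{\rm tab},\qquad L_k(\tilde\pi^k)\le175\sqrt\iota\,r_{\rm own},\qquad L_k(\pi)\le175\sqrt\iota\,r_{\rm com}.$$

*Proof.* See Appendix A. □

For the lower bounds, let $\Lambda=\lceil\log_2(nS)\rceil$. The letter $c$ denotes positive universal constants.

**Theorem 5.2.** *Let $A\ge2$, $S\ge24\Lambda^2$ and $H\ge4\Lambda^2$. Consider any algorithm that sees all agents' data and uses uniform sampling, or adaptive sampling if $A=2$. For each of the three tasks, with corresponding rate $r$, there is an instance satisfying Assumption 3.1 on which the error is at least $c\,r/\Lambda^4$ with probability at least $1/4$. For tables, $\Lambda^4$ can be replaced by $\Lambda^3$.*

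With enough states, the obstruction affects the average agent as well.

**Proposition 5.3.** *Let $A\ge2$, $S\ge24n\Lambda^2$, $H\ge4\Lambda^2$ and $\kappa\ge1/H$. For any algorithm that uses uniform sampling and outputs a policy $\hat\pi$, there are an instance satisfying Assumption 3.1 and an initial state such that*
$$\mathbb E\big[\max_\pi J(\pi)-J(\hat\pi)\big]\ge c\,r_{\rm own}/\Lambda^4.$$

Under these conditions, Algorithm 1 is therefore also optimal for (1), up to logarithms, whenever $H\eta\le\alpha_1$. The last result concerns methods that converge to the averaged environment, even with infinite data.

**Proposition 5.4.** *Let $n\ge4$ be even and $\kappa\ge1/H$. There is an instance with four states and two actions, satisfying Assumption 3.1, in which every optimal policy $\bar\pi$ for the kernel $\frac1n\sum_kP_k$ has*
$$\max_kL_k(\bar\pi)\ge c\min\{H,\ \kappa H\cdot H\eta\}.$$

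*Proofs.* See Appendix B. □

## 6. Consequences

We illustrate the rates for unrestricted kernels, $\kappa=1$, and $\epsilon\le1$, so that $\eta=\epsilon$. The conditions of Theorem 5.2 are assumed.

**Horizon-free accuracy.** Suppose $H$ exceeds a large constant times $\Lambda^3$ and $\epsilon>0$. Any method that returns tables of error $3\epsilon$ with probability above $3/4$ needs
$$N\ge \frac{cH^3}{\Lambda^6\epsilon^2}.$$
One agent alone needs only $O(\iota H^3/\epsilon^2)$ samples per pair. At the accuracy of Er & Muehlebach (2024), collaboration therefore saves at most logarithmic factors in the worst case.

**Identical Q-functions.** For $\epsilon=0$ and $N\ge H$,
$$r_{\rm tab}=\sqrt{\frac{H^3}{nN}},\qquad r_{\rm own}=r_{\rm com}\asymp\min\Big\{\sqrt{\frac{H^3}{N}},\ \sqrt{\frac{H^5}{nN}}\Big\}.$$
The reason for the gap is that one agent may face the same decision $H$ times while the others face it once. Their data then resolve that decision $H$ times too coarsely for the first agent.

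**Averaging versus minimizing.** As $N\to\infty$, the common policy of QMin loses $O(H\epsilon)$. The policy of the averaged environment can lose $\Omega(\min\{H,H^2\epsilon\})$.

## 7. Discussion and Future Work

The two measures of heterogeneity play different roles. The smaller of $\epsilon$ and $\kappa H$ sets the bias of pooling. The factor $1+\kappa H$ sets how strongly a pooled error is amplified in an individual environment.

Our results are theoretical and tabular, and they leave logarithmic gaps. We have not optimized communication. The adaptive lower bound is proved only for two actions. Proposition 5.3 needs uniform sampling and many states, and we do not determine the optimal rate for objective (1) under adaptive sampling.

## A. Proof of Theorem 5.1

We first analyze the exact fixed point of the aggregation rule, and then account for event-based communication.

**Definition A.1.** A *group* $G$ is a single agent or the set $[n]$ of all agents. Let $P_G$ and $\hat P_G$ be the averages of $P_k$ and $\hat P_k$ over $G$. The Bellman operator and value functions of $P_G$ are denoted by $\mathcal T_G,Q_G^*,V_G^*,V_G^\pi$. Let $\mathrm{Var}_G(V)(s,a)$ be the variance of $V$ under $P_G(\cdot|s,a)$. With $\beta_G=\beta_{|G|}$ and $\lambda_G=\lambda_{|G|}$, put
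$$U_G(V)=\lambda_G^{-1}\log\big(\hat P_Ge^{\lambda_GV}\big)+4\beta_G.$$
For a nonempty family $\mathcal G$ of groups with $\beta_G\le1/16$, define
$$F_{\mathcal G}(Q)=\min\Big\{H,\ R+\gamma\min_{G\in\mathcal G}U_G\big(\max_aQ(\cdot,a)\big)\Big\}.$$

The server uses the family of all such groups, and step 3 uses the families $\{\{k\}\}$. Each $U_G$ is monotone and commutes with adding constants. Hence $F_{\mathcal G}$ is a monotone $\gamma$-contraction, and its fixed point $\hat Q$ has entries in $[0,H]$. Write $\hat V=\max_a\hat Q(\cdot,a)$.

**Lemma A.2.** *For every group $G$ and agent $k$, we have $|\mathcal T_GQ_k^*-Q_k^*|_\infty\le2\eta$ and $|Q_G^*-Q_k^*|_\infty\le2H\eta$.*

*Proof.* For an agent $l$, comparison with $Q_l^*$ gives $|\mathcal T_lQ_k^*-Q_k^*|_\infty\le(1+\gamma)\epsilon$. The same quantity equals $\gamma|(P_l-P_k)V_k^*|_\infty\le\kappa H$. Averaging over $l\in G$ proves the first claim. Contraction gives the second. □

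**Lemma A.3.** *Fix a pair $z=(s,a)$, a group $G$ with $\beta=\beta_G\le1/16$, and $V\in[0,H]^S$ independent of the samples at $z$. Each of the following holds at $z$ with probability at least $1-e^{-\iota}$:*
$$U_G(V)\ge P_GV,\qquad U_G(V)\le P_GV+\frac{4\beta}{H}\mathrm{Var}_G(V)+5\beta.\tag{4}$$

*Proof.* Let $s_1,\dots,s_M$ be the $M=|G|N$ sampled successors, and set $X_i=\lambda_G(V(s_i)-P_GV(z))$. These variables are independent and satisfy
$$|X_i|\le1,\qquad\sum_i\mathbb EX_i=0,\qquad\sum_i\mathbb EX_i^2=M\lambda_G^2\mathrm{Var}_G(V)(z).$$
For $|x|\le1$ we have
$$e^{(1-e^x)/2}\le1-x/2,\qquad e^{e^x-1}\le1+x+4x^2.$$
The first inequality holds because the derivative of $\log(1-x/2)+(e^x-1)/2$ has the sign of $x$. The second holds because all Taylor coefficients of its left side are nonnegative and $e^{e-1}-2<4$.

Take expectations, multiply over $i$, and apply Markov's inequality. Since $\iota/M=\beta^2/H$, each of the bounds
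$$\frac1M\sum_ie^{X_i}\ge1-\frac{2\beta^2}{H},\qquad \frac1M\sum_ie^{X_i}\le1+4\lambda_G^2\mathrm{Var}_G(V)(z)+\frac{\beta^2}{H}$$
fails with probability at most $e^{-\iota}$. Now use $\log(1-u)\ge-2u$ for $0\le u\le1/2$ and $\log(1+u)\le u$, and divide by $\lambda_G=\beta/H$. □

**Lemma A.4.** *With probability at least $1-p$, the fixed point of every family $\mathcal G$ used by Algorithm 1 satisfies, for all agents $k$ and all $G\in\mathcal G$,*
$$\hat Q\ge Q_k^*-2H\eta,\tag{5}$$
$$\hat Q\le R+\gamma P_G\hat V+\frac{4\beta_G\gamma}{H}\mathrm{Var}_G(\hat V)+8\beta_G.\tag{6}$$
*For the family $\{\{k\}\}$, also $\hat Q\ge Q_k^*$.*

*Proof.* Apply the first bound in (4) to every $V_k^*$, group and pair. By Lemma A.2 and $1+\gamma H=H$, the table $Q'=Q_k^*-2H\eta$ satisfies $F_{\mathcal G}(Q')\ge Q'$. Iterating $F_{\mathcal G}$ gives (5). For the family $\{\{k\}\}$, the same argument applies to $Q'=Q_k^*$.

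For (6), fix a pair $z$. For $u\in[0,H]$, let $Q^{z,u}$ be the fixed point of the operator that agrees with $F_{\mathcal G}$ away from $z$ and returns $u$ at $z$. This table is independent of the samples at $z$. By contraction and uniqueness,
$$|Q^{z,u}-Q^{z,u'}|_\infty\le|u-u'|,\qquad Q^{z,\hat Q(z)}=\hat Q.$$
Apply the second bound in (4) to $\max_aQ^{z,u}(\cdot,a)$ for all multiples $u$ of $h=1/(nN)$ in $[0,H]$. One of these functions is within $h$ of $\hat V$. Replacing it by $\hat V$ changes $U_G(V)$ and $P_GV$ by at most $h$ each, and changes the variance by at most $Hh$. Since $h\le\beta_G\le1/16$, the total change is at most $3\beta_G$. This gives (6).

At most $8SAHn^2N$ events were used, so a union bound completes the proof. □

**Lemma A.5.** *On the event of Lemma A.4, let $G\in\mathcal G$ and $|Q-\hat Q|_\infty\le\beta_G/2$. If $\pi$ is greedy for $Q$, then*
$$V_G^\pi\ge\hat V-34H\beta_G,\qquad Q\le Q_G^*+40H\beta_G.$$

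*Proof.* Write $\beta=\beta_G$. Let $P$ be the transition matrix of $\pi$ under $P_G$, and put $Z=(I-\gamma P)^{-1}$ and $\sigma^2=P\hat V^2-(P\hat V)^2$. The matrix $Z$ is nonnegative with row sums $H$. Since $\hat V(s)\le\hat Q(s,\pi(s))+\beta$, inequality (6) gives
$$\hat V-\gamma P\hat V\le R^\pi+\frac{4\beta}{H}\gamma\sigma^2+9\beta.\tag{7}$$
Entrywise,
$$\gamma\sigma^2\le\gamma P\hat V^2-(\gamma P\hat V)^2\le-(I-\gamma P)\hat V^2+2\hat V\,(\hat V-\gamma P\hat V).$$
Apply $Z$, and use (7) and $0\le\hat V\le H$. For $W=\gamma Z\sigma^2$ this yields
$$W\le2H^2(1+9\beta)+8\beta W,$$
so $W\le25H^2/4$. Applying $Z$ to (7) now gives $\hat V-V_G^\pi\le34H\beta$.

In particular, $\hat V\le V_G^*+34H\beta$. Insert this into (6) and use $\mathrm{Var}_G(\hat V)\le H^2/4$ and $H\ge2$. We obtain $\hat Q\le Q_G^*+39H\beta$, which implies the second claim. □

*Proof of Theorem 5.1.* The stored tables are within $\delta$ of the current ones. Thus $|Q_{t+1}-F_{\mathcal G}(Q_t)|_\infty\le\delta$ for the server's family, and
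$$|Q_T-\hat Q|_\infty\le\gamma^TH+H\delta\le\beta_n/2.$$
Lemma A.5 with $G=[n]$, together with (5) and Lemma A.2, gives
$$|Q_T-Q_k^*|_\infty\le2H\eta+40H\beta_n.\tag{8}$$
With $G=\{k\}$ it gives
$$L_k(\pi)\le2H\eta+34H\beta_1.\tag{9}$$
If $\beta_1>1/16$, inequality (9) holds trivially.

Next, let $f(s)=V_k^*(s)-Q_k^*(s,\pi(s))\ge0$, and put $Z_k=(I-\gamma P_k^\pi)^{-1}$ and $\bar Z=(I-\gamma P_{[n]}^\pi)^{-1}$. Then $V_k^*-V_k^\pi=Z_kf$. Lemma A.2 gives
$$f\le(I-\gamma P_{[n]}^\pi)V_k^*-R^\pi+2\eta.$$
By (5) and Lemma A.5, it follows that
$$0\le\bar Zf\le V_k^*-V_{[n]}^\pi+2H\eta\le4H\eta+34H\beta_n.$$
The identity $Z_kf=\bar Zf+\gamma Z_k(P_k^\pi-P_{[n]}^\pi)\bar Zf$ then yields
$$L_k(\pi)\le(1+\kappa H)(4H\eta+34H\beta_n).\tag{10}$$
Inequalities (9) and (10) prove the claim for the common policy.

It remains to treat the individual outputs. If $\beta_1>1/16$, all errors are at most $H\le16H\beta_1$, so (8) and (10) suffice. Otherwise, Lemmas A.4 and A.5 for the family $\{\{k\}\}$ show that $Q^k$ and its greedy policy both have error at most $40H\beta_1$. There are two cases.

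- If the agent keeps $Q_T$, then $|Q_T-Q_k^*|_\infty\le140H\beta_1$. Lemma A.5 for the server's family and $G=\{k\}$ then gives $L_k(\pi)\le175H\beta_1$. The bounds (8) and (10) also apply.
- If the agent switches, then $100H\beta_1<80H\beta_1+2H\eta$ by (8). Both of its errors are therefore at most $40H\beta_1\le4H\eta$.

In both cases the claims follow from $H\beta_m=\sqrt\iota\,\alpha_m$. □

## B. Proofs of the Lower Bounds

The constructions use actions $0$ and $1$, and two absorbing states $\top$ and $\bot$ with rewards $1$ and $0$. A *lottery of value $w$* moves to $\top$ with probability $w/H$ and to $\bot$ otherwise. Unused states are absorbing with reward zero.

Any further actions lead to $\bot$ with reward zero. They reveal nothing, and replacing them by action $0$ can only improve a policy, so we ignore them. For $\theta\in[0,1]$, put
$$p_0=\frac1{2H},\qquad p_1=(1-\theta)p_0.$$

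We first build a state whose optimal value is the same for all agents but is hard for them to learn.

**Definition B.1.** Let $K=2^\ell$ with $1\le\ell\le\Lambda-1$. A *gadget* has nodes $(i,d)$ for stages $i=1,\dots,\Lambda$ and $d\in\{0,1\}$. Its root is $(1,0)$, and all its rewards are $1/2$.

- At node $(i,d)$ with $i<\Lambda$, action $b$ enters the *block* $(i,d,b)$. At node $(\Lambda,d)$, both actions enter the block $(\Lambda,d,d)$.
- A block is a deterministic binary tree of depth $\ell$. Its $K$ final state-action pairs are called *arms*.
- An arm in block $(i,d,b)$ either *fails*, moving to $\bot$, or moves to $(i+1,d\oplus b)$. Here $(\Lambda+1,0)$ means the root.

The gadget is specified by a string $y\in\{0,1\}^\Lambda$ and one *marked* arm in each block. The marked arm of block $(i,d,b)$ fails with probability $p_1$ if $b=y_i$. All other arms fail with probability $p_0$. In a *random gadget* of a given parity, $y$ is uniform among strings of that parity, and the marks are independent and uniform.

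**Lemma B.2.** *Let $H\ge4\Lambda^2$. The optimal root value depends only on the parity of $y$. Its two values satisfy $H/3\le v_{\rm odd}\le v_{\rm even}\le H/2$. The difference $\Gamma=v_{\rm even}-v_{\rm odd}$ is continuous in $\theta$, vanishes at $\theta=0$, and obeys*
$$\Gamma\ge\frac{\theta H}{24\Lambda^2}.$$
*Two gadgets of equal parity have optimal Q-functions within $\Lambda\theta/4$ and kernels within $\theta/(2H)$.*

*Proof.* Until failure, a deterministic policy repeats a cycle of length $D=\Lambda(\ell+1)\le\Lambda^2$. The bits $b$ of the blocks in this cycle have even parity. If $y$ is even, all arms in the cycle can have failure probability $p_1$. If $y$ is odd, at least one has probability $p_0$. Following $y$ in the first $\Lambda-1$ stages places that arm last, which maximizes the survival probability at every time. This proves the first claim. The range of values follows from the reward $1/2$ and the bound $p_0$ on each failure probability.

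Let $z=\gamma^D(1-p_1)^{\Lambda-1}$. The two optimal cycles collect the same expected reward in one pass, so
$$v_{\rm even}\big(1-z(1-p_1)\big)=v_{\rm odd}\big(1-z(1-p_0)\big),$$
and hence
$$\Gamma=\frac{v_{\rm even}\,z\,p_0\theta}{1-z(1-p_0)}.$$
The bound on $\Gamma$ follows from $z(1-p_0)\ge1-2\Lambda^2/H\ge1/2$.

Finally, compare two gadgets by backward induction from their common root value. Each stage adds at most $p_0\theta H/2=\theta/4$ to the difference of Q-values. The kernels differ by at most $p_0\theta$. □

**Lemma B.3.** *Consider $M$ independent random gadgets. A learner queries the arms of each at most $KN'$ times, adaptively, where $N'$ is a positive integer. It may also use any randomness independent of the gadgets. If $\theta\le\sqrt{H/N'}/48$, then the laws of its observations under any two assignments of parities are within $M2^{-\Lambda}$ in total variation.*

*Proof.* For each arm, independently, draw two infinite sample sequences, one with failure probability $p_0$ and one with $p_1$. Couple their first $16N'$ entries maximally. Call the arm *exposed* if these prefixes differ. The Kullback–Leibler divergence per sample is at most $\theta^2/H$. By Pinsker's inequality, an arm is therefore exposed with probability at most $1/16$.

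Condition on these sequences and on the learner's other randomness. To *open* an arm means to learn whether it is marked and, if so, the bit $y_i$ of its stage. The learner can be simulated by a deterministic procedure that first opens all exposed arms, and opens any other arm when it is queried for the $(16N'+1)$-th time. In a block with $E$ exposed arms, at most $E+K/16$ arms are opened.

Call a gadget *solved* if a marked arm has been opened in each of its stages. Any $\Lambda-1$ bits of $y$ are uniform under either parity. Hence each history with no solved gadget has the same probability under all assignments of parities. It remains to bound the probability that a gadget is solved.

Choose one block in each stage of that gadget, with $E_1,\dots,E_\Lambda$ exposed arms. Fix all strings and all marks outside these blocks. Suppose the marks of all chosen blocks are opened, and record the rank of each among the arms opened in its block. These ranks determine the entire run, and hence the positions of the marks. The probability of this event is therefore at most
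$$\prod_{i=1}^\Lambda\frac{E_i+K/16}{K}.$$
The $E_i$ are independent, so the expectation of this product is at most $8^{-\Lambda}$. A union bound over at most $4^\Lambda$ choices of blocks and over $M$ gadgets finishes the proof. □

The next lemma turns uncertainty about a value into a larger policy loss. Let $q=\max\{\kappa,1/H\}$.

**Lemma B.4.** *Suppose a state $u$ has optimal value $w+\sigma g$ in every environment, where $\sigma\in\{\pm1\}$, $w\in[H/4,H/2]$ and $0\le g\le1/(16q)$. For any chosen agent $k$, one can add a state $x$ with the following properties.*

1. *The optimal Q-values at $x$ agree across agents, and the kernels at $x$ are within $\kappa$.*
2. *Action $0$ is optimal at $x$ if $\sigma=1$, and action $1$ if $\sigma=-1$. Playing the other action with probability at least $1/2$ loses at least $qHg/6$ at $x$ in environment $k$.*
3. *Only agent $k$'s transitions at $x$ can depend on $\sigma$. Changing $\sigma$ gives a divergence of at most $150q^2g^2/H$ per sample.*
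4. *If $\kappa\ge1/H$, agent $k$ moves from $x$ only to $x$, $\top$ or $\bot$.*

*Proof.* Give $x$ the reward $w/H$. Initially, let every agent stay at $x$ with probability $1-q$. Otherwise, action $0$ moves to $u$ and action $1$ draws a lottery of value $w$. Write $w_0=w+\sigma g$ and $w_1=w$. The optimal value at $x$ is
$$v=w+\frac{\gamma q\,(\max_aw_a-w)}{1-\gamma+\gamma q}.$$
Thus $|v-w|\le g$ and $|v-w_a|\le g$, and the two Q-values differ by $\gamma qg$.

If $\kappa\ge1/H$, we modify agent $k$. It stays at $x$ with probability $1-1/H$, and otherwise action $a$ draws a lottery of value
$$\omega_a=v+qH(w_a-v).$$
This is valid because $|\omega_a-w|\le2qHg\le H/8$. Moreover,
$$(1-1/H)v+\omega_a/H=(1-q)v+qw_a,$$
so the optimal Q-values are unchanged. All agents stay with probability at least $1-q=1-\kappa$, which bounds the distance between kernels. This proves properties 1 and 4.

In either case, agent $k$ stays at $x$ with probability $\gamma$. The loss in property 2 is therefore at least
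$$\frac{\gamma qg}{2(1-\gamma^2)}\ge\frac{qHg}{6}.$$
Finally, the probabilities $\omega_a/H$ lie in $[1/8,5/8]$ and change by at most $4qg$ with $\sigma$. A lottery is drawn with probability $1/H$. The divergence per sample is thus at most $H^{-1}(4qg)^2/(7/64)\le150q^2g^2/H$. □

*Proof of Theorem 5.2.*

**The instance.** Let $K=2^\ell$ be the largest power of two with $12\Lambda^2K\le S$. Then $1\le\ell\le\Lambda-1$. Each agent makes at most $2SN\le48\Lambda^2KN$ informative queries.

Every environment contains $2\ell$ gadgets, indexed by $(t,b)\in[\ell]\times\{0,1\}$. Under the *null hypothesis*, all are odd. Under *hypothesis* $j\in\{0,1\}^\ell$, exactly the gadgets $(t,j_t)$ are even. We draw them in one of two ways.

- *Private gadgets* are independent across agents. We require $\theta\le\min\{1,\ \eta/\Lambda,\ c\sqrt{H/N}/\Lambda\}$.
- *Shared gadgets* are identical across agents. We require $\theta\le\min\{1,\ c\sqrt{H/(nN)}/\Lambda\}$.

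In both cases, Assumption 3.1 holds by Lemma B.2. Lemma B.3 applies with $N'=48\Lambda^2N$ and $N'=48\Lambda^2nN$, respectively. Its bound is at most $2\ell n2^{-\Lambda}\le1/4$. Since
$$r_{\rm tab}\le\min\{H,\alpha_1,H\eta\}+\min\{H,\alpha_n\},$$
Lemma B.2 shows that one of the two constructions attains every value $\Gamma\in[0,\ c\,r_{\rm tab}/\Lambda^3]$.

**Tables.** Under the null hypothesis and any hypothesis $j$, some root value differs by $\Gamma$. The laws of the observations are within $1/4$. Under one of the two hypotheses, agent 1 therefore has error at least $\Gamma/2$ with probability at least $3/8$. The same holds for some fixed realization of the gadgets.

**Individual policies.** For each $i\in\{0,1\}^\ell$, add a state $u_i$ with reward zero. Action $0$ moves to the root of gadget $(t,i_t)$ for a uniformly random $t$. Action $1$ draws a lottery of value $v_{\rm even}-\Gamma/\ell$. Put
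$$g=\frac{\gamma\Gamma}{2\ell},\qquad w=\gamma v_{\rm even}-g\in[H/4,H/2].$$
In every environment, $u_i$ has value $w+g$ under hypothesis $i$, and value $w-g$ under all other hypotheses, including the null. Choose $\Gamma$ so that
$$qHg=c\,\Lambda^{-4}\min\{H,\ \alpha_1,\ qH\,r_{\rm tab}\}.\tag{11}$$
For small $c$ this is attainable, and $qg\le1/16$. The right side of (11) is at least $c\,r_{\rm own}/(2\Lambda^4)$, because $qH=\max\{1,\kappa H\}$.

Attach a state $x_i$ to each $u_i$ by Lemma B.4, with agent 1 as the chosen agent. The total number of states is at most $8\ell\Lambda K+2K+2\le S$.

Under the null hypothesis, there is an index $j$ such that agent 1 queries $x_j$ at most $48\Lambda^2N$ times in expectation. We pass from the null hypothesis to hypothesis $j$ in two steps.

First, change only agent 1's transitions at $x_j$. By the chain rule for divergence and Pinsker's inequality, the law of the observations moves by at most
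$$\big(24\Lambda^2N\cdot150q^2g^2/H\big)^{1/2}\le1/4,$$
where we used (11). Second, change the parities of the gadgets while holding all other transitions fixed. By Lemma B.3, the law moves by at most another $1/4$.

The optimal action at $x_j$ differs between the two hypotheses. Under one of them, with probability at least $1/4$, the output policy puts mass at least $1/2$ on the wrong action. Agent 1 then loses at least $qHg/6$. Fixing a realization of the gadgets proves the claim.

**A common policy.** The preceding bound still applies, so it suffices to prove a lower bound of $c\min\{H,H\eta\}$. Take a state $u$ with reward $1/2$. Its two actions move to $\bot$ with probabilities $p_0$ and $p_1$, and otherwise stay at $u$. Swap the actions for agents with even index.

For $\theta\le\min\{1,\eta\}$, Assumption 3.1 holds. A policy with failure probability $\rho\in[p_1,p_0]$ has value
$$v(\rho)=\frac1{2(1-\gamma+\gamma\rho)}\in[H/3,H/2],\qquad -v'(\rho)\ge H^2/9.$$
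Any common policy has $\rho\ge\bar p=(p_0+p_1)/2$ in some environment. There it loses at least
$$v(p_1)-v(\bar p)\ge\theta H/36.\tag{12}$$
Taking $\theta=\min\{1,\eta\}$ completes the proof. □

*Proof of Proposition 5.3.* Take $n$ independent copies of the construction for individual policies, with $\ell=1$ and $g$ as in (11). In copy $k$, the chosen agent is $k$, and the hypothesis $j_k$ is uniform on $\{0,1\}$. Add an initial state with reward zero. From it, agent $k$ stays with probability $1-1/H$, and otherwise moves to $x_0$ or $x_1$ of copy $k$ with equal probabilities. At most $n(16\Lambda+4)+3\le S$ states are used.

The kernels at the initial state are within $1/H\le\kappa$. The optimal Q-values there agree across agents, because $V^*(x_0)+V^*(x_1)$ does not depend on $j_k$. Thus Assumption 3.1 holds. By property 4 of Lemma B.4, a single policy is optimal from the initial state for all agents. The suboptimality in (1) is therefore the average of their losses at that state.

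Under uniform sampling, agent $k$ draws $4N$ informative samples at the two states $x_i$ of its copy. Every agent draws at most $4\Lambda KN$ samples from the arms of each gadget, and the other copies are independent of $j_k$. The two-step comparison above thus bounds the distance between $j_k=0$ and $j_k=1$ by $1/2$.

Agent $k$ consequently loses at least $qHg/24$ at $x_0$ in expectation. This loss reaches the initial state with weight $\gamma/(2(1+\gamma))\ge1/6$. Averaging over $k$ and using (11) proves the claim. □

*Proof of Proposition 5.4.* Assume $\eta>0$, since otherwise there is nothing to prove. Use the state $u$ from (12), and define $w$ and $g$ by $w+g=v(p_1)$ and $w-g=v(\bar p)$. By continuity and (12), we can choose $\theta\le\min\{1,\eta\}$ so that
$$g=\min\Big\{\frac{H\min\{1,\eta\}}{72},\ \frac1{16\kappa}\Big\}.$$
Attach $x$ by Lemma B.4, with $\sigma=1$ and agent 1 as the chosen agent. Action $0$ is then optimal at $x$ in every environment.

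In the averaged environment, $u$ has value $w-g$, since $n$ is even. The Q-value of action $0$ at $x$ minus that of action $1$ is therefore
$$\gamma\Big(-\frac{n-1}{n}\kappa g+\frac1n\kappa g\Big)<0.$$
Hence $\bar\pi$ plays action $1$, and agent 1 loses at least $\kappa Hg/6\ge c\min\{H,\kappa H^2\eta\}$. □
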